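\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{boxedminipage}
\usepackage[noend]{algpseudocode}
\newcommand{\opt}{\ensuremath{\mathtt{opt}}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Near-Optimal Budget Feasible Mechanisms for Divisible Agents with Linear Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Near-Optimal Budget Feasible Mechanisms for Divisible Agents}
\institute{}
\maketitle

\begin{abstract}
We study truthful budget feasible procurement from divisible agents, where values and costs are linear and no agent's cost exceeds the budget. The best possible approximation guarantee $\gamma^*$ was known to lie between $e/(e-1)\approx 1.582$ and $2$. We give an explicit deterministic polynomial time mechanism with guarantee $1+1/\sqrt2\approx1.707$. We then give, for every fixed $\eta>0$, a deterministic polynomial time mechanism with guarantee $\gamma^*+\eta$. Its analysis shows that $\gamma^*$ can be computed to any precision, although we do not find its exact value. Finally, we prove that $\gamma^*>1.6$, using only three agents. Hence the guarantee $e/(e-1)$, which is optimal for small bidders, cannot be attained in general.
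\end{abstract}

\section{Introduction}

An auctioneer with budget $B$ wants to buy services from a set of agents $A=[n]$. The service of agent $i$ has a public value $v_i$ and a private cost $c_i$. The agents are \emph{divisible}: any fraction $x_i\in[0,1]$ can be bought, which is worth $v_ix_i$ to the auctioneer and costs the agent $c_ix_i$. Hiring workers for part of their available time is a typical example. A mechanism must make it optimal for the agents to report their costs truthfully, and its payments must total at most $B$. Its value is compared with the fractional knapsack optimum, which the auctioneer could obtain if the costs were public.

Anari et al.~\cite{anari} showed that the best approximation guarantee is $e/(e-1)$ under the \emph{small bidder assumption} $\max_i c_i/B\to0$, and that no finite guarantee is possible if costs are unrestricted. Klumper and Sch\"afer~\cite{ks} proposed to assume only that $c_i\le B$ for all $i$, and this is our setting throughout. They gave a mechanism with guarantee $(3+\sqrt5)/2\approx2.62$. Amanatidis et al.~\cite{akmst} improved this to $2$, which to our knowledge is the best guarantee to date, and noted that the lower bound of $e/(e-1)$ still applies.

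Let $\gamma^*$ be the best guarantee in this setting when running time is ignored. The results above leave two questions open. How close to $\gamma^*$ can an efficient mechanism get? And are large bidders really harder than small ones, or is $\gamma^*=e/(e-1)$?

\paragraph{Our Contributions.}
In Section~\ref{sec:pair} we give an explicit mechanism with guarantee $1+1/\sqrt2$. After discarding inefficient agents, it matches the remaining ones fractionally and lets the two agents of each pair compete for a bonus allocation. The competition lowers the payments by enough to keep them within the budget.

In Section~\ref{sec:scheme} we give, for every fixed $\eta>0$, a polynomial time mechanism with guarantee $\gamma^*+\eta$. It is deterministic, exactly truthful and exactly budget feasible. The main step reduces an auction with any number of agents to an average of auctions with $O(\eta^{-3})$ agents. The running time grows very quickly with $1/\eta$, so this mechanism is mainly of theoretical interest.

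In the same section we show that $\gamma^*>1.6>e/(e-1)$, which separates the general problem from the small bidder case. The proof averages the budget constraint over one distribution of costs and the approximation guarantee over a different one. The bound also holds for randomized mechanisms that are truthful, individually rational and budget feasible only in expectation. Table~\ref{tab} summarizes the results.

\begin{table}[t]
\centering
\caption{Guarantees for divisible agents with linear valuations and $c_i\le B$.}\label{tab}
\setlength{\tabcolsep}{6pt}
\begin{tabular}{|l|c|c|}
\hline
\textbf{Origin} & \textbf{Upper bound} & \textbf{Lower bound}\\
\hline\hline
Anari et al.~\cite{anari} & -- & $e/(e-1)\approx1.582$\\
Klumper and Sch\"afer~\cite{ks} & $\approx2.62$ & $1.25$\\
Amanatidis et al.~\cite{akmst} & $2$ & --\\
\hline
Section~\ref{sec:pair} & $1+1/\sqrt2\approx1.707$ & --\\
Section~\ref{sec:scheme} & $\gamma^*+\eta$, any fixed $\eta>0$ & $1.6$\\
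\hline
\end{tabular}
\end{table}

\paragraph{Related Work.}
Budget feasible mechanisms were introduced by Singer~\cite{singer} for indivisible agents. For additive valuations, Chen et al.~\cite{chen} obtained a deterministic guarantee of $2+\sqrt2$ and a lower bound of $2$ for universally truthful randomized mechanisms. Gravin et al.~\cite{gravin} obtained $3$ deterministically and $2$ with randomization.

Both of our mechanisms follow the two-stage design of Gravin et al., which was brought to divisible agents in~\cite{akmst}: first prune in a way that the surviving agents cannot influence, then allocate among the survivors. Our pruning step is Singer's proportional share rule with an inflated budget, and our upper bound on the optimum is that of~\cite[Lemma~2]{gravin}. Allocations that decrease continuously in the cost per unit of value, including linear ones, appear in~\cite{anari}. What is new in our mechanisms are the second stages.

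The idea of approaching an unknown optimal ratio algorithmically comes from the competitive-ratio approximation schemes of G\"unther et al.~\cite{gunther} for online scheduling. Describing mechanisms on a finite type space by a linear program is standard in automated mechanism design~\cite{conitzer}.

\section{Preliminaries}

We scale costs so that $B=1$ and remove agents of value zero. Thus $\mathbf v\in\mathbb R_{>0}^n$, and true and declared costs lie in $[0,1]$. (If higher bids are allowed, those who make them are discarded at the start, as in~\cite{ks}.) We write $\mathbf c$ for the declared costs. A mechanism maps $\mathbf c$ to an allocation $\mathbf x\in[0,1]^n$ and payments $\mathbf p$. An agent's utility is the payment minus $x_i$ times the true cost. Let $v(\mathbf x)=\sum_iv_ix_i$, $v(S)=\sum_{i\in S}v_i$, $z_+=\max\{z,0\}$ and
\[
\opt=\opt(\mathbf v,\mathbf c)=\max\Big\{\sum_iv_iz_i:\ \sum_ic_iz_i\le1,\ \mathbf z\in[0,1]^n\Big\}.
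\]
We are interested in the following properties.
\begin{enumerate}
\item \emph{Truthfulness:} declaring the true cost maximizes an agent's utility, whatever the others declare.
\item \emph{Individual rationality:} $p_i\ge c_ix_i$ for all $i$ and $\mathbf c$.
\item \emph{Budget feasibility:} $\sum_ip_i\le1$ for all $\mathbf c$.
\item \emph{Approximation guarantee $\gamma$:} $\gamma\, v(\mathbf x)\ge\opt$ on every instance.
\item \emph{Computational efficiency:} $\mathbf x$ and $\mathbf p$ are computable in polynomial time.
\end{enumerate}
A mechanism with the first three properties is \emph{admissible}, and $\gamma^*$ is the infimum of the guarantees of admissible mechanisms. Randomization does not change $\gamma^*$. Indeed, if a randomized mechanism has the first four properties in expectation, then by linearity its expected allocations and payments form a deterministic mechanism that has them.

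An allocation rule is \emph{monotone} if each $x_i$ is non-increasing in $c_i$. We use the standard characterization of truthfulness, stated here for bids in $[0,1]$.

\begin{theorem}[Myerson~\cite{myerson}, Archer and Tardos~\cite{archer}]\label{thm:pay}
A monotone allocation rule is truthful and individually rational with the payments
\begin{equation}\label{eq:pay}
p_i(\mathbf c)=c_ix_i(\mathbf c)+\int_{c_i}^1x_i(u,\mathbf c_{-i})\,du .
\end{equation}
Conversely, every truthful and individually rational mechanism has a monotone allocation rule and pays at least~\eqref{eq:pay}.
\end{theorem}

We may therefore assume that all mechanisms use the payments~\eqref{eq:pay}.

\paragraph{Pruning.}
Both of our mechanisms start with the following procedure, which has a parameter $\kappa\ge2$.

\begin{center}
\begin{boxedminipage}{11.5cm}
\textsc{Prune}$(\kappa)$
\begin{algorithmic}[1]
\small
\State Order the agents by non-decreasing $q_i=c_i/v_i$, breaking ties by index
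\State Let $V_i$ be the total value of $i$ and all agents before $i$
\State Let $S=\{i:q_iV_i\le\kappa\}$ and let $\ell$ be the first agent outside $S$
\State \textbf{return} $S$ and $\lambda=\min\{\kappa/v(S),\,q_\ell\}$, where $q_\ell=\infty$ if $S=A$
\end{algorithmic}
\end{boxedminipage}
\end{center}

The products $q_iV_i$ are non-decreasing along the order, and the first is at most $1$. So $S$ is a non-empty prefix of the order, and $\lambda>0$. Agents keep their original indices throughout. We define
\[
a_i=\lambda v_i,\qquad t_i=c_i/a_i,\qquad T_i=\min\{1,1/a_i\}\quad(i\in S),\qquad K=\sum_{i\in S}a_i ,
\]
and call $a_i$ the \emph{size} and $t_i$ the \emph{relative cost} of agent $i$.

\begin{lemma}\label{lem:prune}
The output of \textsc{Prune}$(\kappa)$ has the following properties.
\begin{enumerate}
\item[(a)] $t_i\le T_i$ for all $i\in S$, and $\kappa-1<K\le\kappa$.
\item[(b)] $\lambda\,\opt\le1+\sum_{i\in S}a_i(1-t_i)$.
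\item[(c)] Fix $i\in S$ and $\mathbf c_{-i}$. Agent $i$ survives with every bid below $a_iT_i$ and with no bid above it. All bids with which $i$ survives give the same output $(S,\lambda)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The last agent $j$ of $S$ has $q_j\le\kappa/v(S)$ and $q_j\le q_\ell$. Hence $q_i\le\lambda$, that is $t_i\le1$, for all $i\in S$. Also $t_i\le1/a_i$, because $c_i\le1$. Clearly $K\le\kappa$. If $K<\kappa$, then $\lambda=q_\ell$ and $K=q_\ell V_\ell-c_\ell>\kappa-1$.

(b) Every feasible $\mathbf z$ satisfies $\lambda v(\mathbf z)\le1+\sum_{i\in A}(\lambda v_i-c_i)_+$. The $i$th summand is $a_i(1-t_i)$ for $i\in S$, and it is zero otherwise because then $q_i\ge\lambda$.

(c) Let $i$ change the ratio $q_i$ to $q$. Suppose that $q\le\kappa/v(S)$ and that $i$ still precedes $\ell$ (if $\ell$ exists). Then $S$ is still a prefix, its ratios are at most $\kappa/v(S)$, and $q_\ell V_\ell$ is unchanged. So the output is unchanged. If $q>\kappa/v(S)$, then all other agents of $S$ precede $i$, so $qV_i>\kappa$. If $i$ follows $\ell$, then $qV_i\ge q_\ell\,v(S\cup\{\ell\})>\kappa$. In these two cases $i$ is discarded. The first case applies whenever $q<\lambda$, and one of the other two applies whenever $q>\lambda$. \qed
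\end{proof}

A \emph{second stage} specifies, for each output $(S,\lambda)$, functions $x_i(\mathbf t)\in[0,1]$ for $i\in S$ and $\mathbf t\in\prod_{j\in S}[0,T_j]$, such that $x_i$ is non-increasing in $t_i$. Agents outside $S$ receive nothing. By Lemma~\ref{lem:prune}(c), pruning followed by a second stage is monotone, and hence truthful and individually rational. Substituting in~\eqref{eq:pay} gives $p_i=0$ for $i\notin S$ and
\begin{equation}\label{eq:pay2}
p_i=a_i\Big(t_ix_i(\mathbf t)+\int_{t_i}^{T_i}x_i(u,\mathbf t_{-i})\,du\Big)\qquad(i\in S).
\end{equation}

\section{An Explicit Approximation Guarantee}\label{sec:pair}

\paragraph{The Mechanism.}
In this section we use the constants
\[
\kappa=1+\sqrt2,\qquad r=1/\sqrt2,\qquad b=2\sqrt2-2,\qquad g=b-r\approx0.1213 .
\]
They satisfy
\begin{equation}\label{eq:const}
\kappa b=2,\qquad 2r-b=rb,\qquad (1+r)b=\sqrt2,\qquad (1+r)r=r+\tfrac12 .
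\end{equation}

We allocate to agent $i$ the amount $1-t_i$ plus a \emph{bonus}, divided by $1+r$. By Lemma~\ref{lem:prune}(b), the guarantee is $1+r$ if the bonuses, weighted by size, sum to $1$. If $K$ were exactly $\sqrt2$, a fixed bonus of $r$ would achieve this within the budget. But pruning only ensures $\sqrt2<K\le1+\sqrt2$, and fixed bonuses are too expensive for larger $K$. We therefore put part of the size into pairs. In a pair $\{i,j\}$, agent $i$ gets the bonus
\[
d_{ij}(\mathbf t)=\begin{cases}
r+gt_i&\text{if }t_i<t_j,\text{ or }t_i=t_j\text{ and }i<j,\\
g(1-t_j)&\text{otherwise.}
\end{cases}
\]
Note that $d_{ij}+d_{ji}=b$ for all $\mathbf t$.

To form pairs we use systematic sampling. Partition $[0,K)$ into intervals $J_i$ of length $a_i$, in order of index. For $i<j$ let $\bar w_{ij}=\bar w_{ji}$ be the length of $\{z\in J_i:z+K/2\in J_j\}$, and let $\bar w_{ii}=0$. Every point of $[0,K)$ has one partner at distance $K/2$, and the points of $J_i$ whose partner is also in $J_i$ have total length $(2a_i-K)_+$. So, if $h$ is an agent of largest size,
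\begin{equation}\label{eq:match}
\sum_j\bar w_{ij}=a_i-(2a_i-K)_+,\qquad \bar w:=\sum_{i<j}\bar w_{ij}=\min\{K/2,\,K-a_h\}.
\end{equation}

\begin{center}
\begin{boxedminipage}{11.5cm}
\textsc{Pairs}
\begin{algorithmic}[1]
\small
\State Run \textsc{Prune}$(1+\sqrt2)$, compute the $\bar w_{ij}$ and let $w_0=(K-\sqrt2)/b$
\If{$\bar w\ge w_0$} set $w_{ij}=\bar w_{ij}w_0/\bar w$ and $\beta=r$
\Else{} set $w_{ij}=\bar w_{ij}$ and $\beta=(1-b\bar w)/(K-2\bar w)$
\EndIf
\State For $i\in S$ let $\sigma_i=a_i-\sum_jw_{ij}$ and
\[
x_i=\frac1{1+r}\bigg(\frac{\sigma_i}{a_i}(1-t_i+\beta)+\sum_{j\ne i}\frac{w_{ij}}{a_i}\big(1-t_i+d_{ij}(\mathbf t)\big)\bigg)
\]
\State Set $x_i=0$ for $i\notin S$ and \textbf{return} $\mathbf x$ with the payments~\eqref{eq:pay}
\end{algorithmic}
\end{boxedminipage}
\end{center}

Let $w=\sum_{i<j}w_{ij}=\min\{\bar w,w_0\}$. The unpaired sizes $\sigma_i$ are non-negative and sum to $K-2w$. We first check that the parameters are well defined.

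\begin{lemma}\label{lem:par}
We have $0\le\beta\le r$ and $bw+\beta(K-2w)=1$. If $\bar w<w_0$, then moreover $w=K-a_h$, $a_h>1$ and $\sigma_h=K-2w=a_h-w$.
\end{lemma}

\begin{proof}
From $\sqrt2<K\le1+\sqrt2$ we get $0<w_0\le1/b$ and $w_0\le K/2$. By~\eqref{eq:const},
\[
bw+r(K-2w)=r(K-bw)\ge r(K-bw_0)=1,
\]
with equality if $w=w_0$. This settles the case $\bar w\ge w_0$.

Otherwise $w=\bar w<K/2$ and $bw<1$. So $\beta$ is well defined and positive, and the display gives $\beta\le r$. By~\eqref{eq:match}, $w=K-a_h$ and $\sigma_h=2a_h-K=K-2w$. Finally, $K-w_0$ decreases in $K$ because $b<1$. Hence $a_h>K-w_0\ge\kappa-1/b=1/b>1$. \qed
\end{proof}

\begin{lemma}\label{lem:tr1}
Mechanism \textsc{Pairs} is truthful and individually rational.
\end{lemma}

\begin{proof}
The numbers $w_{ij}$, $\sigma_i$ and $\beta$ depend on the bids only through $(S,\lambda)$. So $(1+r)x_i$ is a fixed convex combination of the functions $1-t_i+\beta$ and $1-t_i+d_{ij}$. On $[0,1]^S$ these take values in $[0,1+r]$. They are non-increasing in $t_i$: their slopes are $-1$ or $g-1$, and at $t_i=t_j$ the bonus $d_{ij}$ drops from $r+gt_j$ to $g(1-t_j)<r$. Thus the $x_i$ form a second stage. \qed
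\end{proof}

To bound the payments, define the \emph{charge} of a function $f$ on $[0,1]^S$ to agent $i$ as
\[
\Pi_i[f]=t_if(\mathbf t)+\int_{t_i}^1f(u,\mathbf t_{-i})\,du .
\]

\begin{lemma}\label{lem:charge}
For all $\mathbf t\in[0,1]^S$ and $i\ne j$,
\[
\Pi_i[1-t_i+\beta]\le\beta+\tfrac12,\qquad \Pi_i[1-t_i+d_{ij}]+\Pi_j[1-t_j+d_{ji}]\le\sqrt2 .
\]
\end{lemma}

\begin{proof}
The first bound follows from $\Pi_i[1-t_i]=(1-t_i^2)/2$ and $\Pi_i[\beta]=\beta$. For the second, let $i$ be the agent whose bonus is $r+gt_i$, and write $s=t_i\le t_j=t$. Then $\Pi_j[d_{ji}]=g(1-s)$ and
\[
\Pi_i[d_{ij}]=s(r+gs)+\int_s^t(r+gu)\,du+g(1-t)^2=rt+\tfrac g2(s^2+t^2)+g(1-t)^2 .
\]
Adding $(1-s^2)/2+(1-t^2)/2$, the total charge is
\[
1+2g-gs-\frac{1-g}2s^2+(r-2g)t-\frac{1-3g}2t^2\ \le\ 1+2g+\frac{(r-2g)^2}{2(1-3g)} .
\]
As $0.1213<g<0.1214$ and $r<0.7072$, this is less than $1.2428+0.1698<\sqrt2$. \qed
\end{proof}

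\begin{lemma}\label{lem:bf1}
Mechanism \textsc{Pairs} is budget feasible.
\end{lemma}

\begin{proof}
The formula for $x_i$ is defined and non-negative on all of $[0,1]^S$. Extend the integrals in~\eqref{eq:pay2} up to $1$, and subtract the added amount again for agent $h$ only. Lemma~\ref{lem:charge} gives
\begin{equation}\label{eq:total}
(1+r)\sum_ip_i\le\sqrt2\,w+(K-2w)\big(\beta+\tfrac12\big)-\Delta,
\end{equation}
where $\Delta=(1+r)a_h\int_{T_h}^1x_h(u,\mathbf t_{-h})\,du\ge0$.

If $\bar w\ge w_0$, then $\beta=r$. By~\eqref{eq:const} and Lemma~\ref{lem:par}, the right side of~\eqref{eq:total} is at most $(1+r)(bw+r(K-2w))=1+r$.

Now let $\bar w<w_0$ and write $a=a_h$. By Lemma~\ref{lem:par} we have $T_h=1/a$, $K-2w=a-w$ and $\beta\sigma_h=1-bw$. Since bonuses are non-negative, $(1+r)a\,x_h(u,\mathbf t_{-h})\ge a(1-u)+1-bw$, and so
\[
\Delta\ge\frac{(a-1)^2}{2a}+(1-bw)\Big(1-\frac1a\Big).
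\]
Substituting this in~\eqref{eq:total} yields
\[
(1+r)\sum_ip_i\le1+\frac1{2a}+w\Big(\sqrt2-\frac12-\frac ba\Big).
\]
The coefficient of $w$ is positive, because $a>1$ and $b<\sqrt2-\frac12$. We may thus replace $w=K-a$ by $\kappa-a$. Using $\kappa b=2$ and $\kappa(\sqrt2-\frac12)=r+\frac32$, and then the inequality of arithmetic and geometric means, we obtain
\begin{align*}
(1+r)\sum_ip_i&\le1+r+\frac32+b-\Big(\sqrt2-\frac12\Big)a-\frac3{2a}\\
&\le1+r+\frac32+b-\sqrt{6\sqrt2-3}.
\end{align*}
This is less than $1+r$, since $\frac32+b<2.33$ and $\sqrt{6\sqrt2-3}>2.34$. \qed
\end{proof}

\begin{lemma}\label{lem:ap1}
Mechanism \textsc{Pairs} has approximation guarantee $1+r$.
\end{lemma}

\begin{proof}
By $d_{ij}+d_{ji}=b$, Lemma~\ref{lem:par} and Lemma~\ref{lem:prune}(b),
\[
(1+r)\lambda v(\mathbf x)=\sum_{i\in S}a_i(1-t_i)+\beta(K-2w)+bw=\sum_{i\in S}a_i(1-t_i)+1\ge\lambda\,\opt .
\]
Dividing by $\lambda$ proves the claim. \qed
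\end{proof}

The running time is discussed in Appendix~\ref{app:time}. Together with Lemmas~\ref{lem:tr1}, \ref{lem:bf1} and~\ref{lem:ap1}, it gives our first result.

\begin{theorem}\label{thm:pair}
For divisible agents with linear valuations and costs at most the budget, \textsc{Pairs} is a deterministic, truthful, individually rational and budget feasible polynomial time mechanism with approximation guarantee $1+1/\sqrt2$.
\end{theorem}

\section{The Optimal Approximation Guarantee}\label{sec:scheme}

For a bounded number of agents, a nearly optimal mechanism can be found by linear programming. Consider $m$ agents with positive values $\hat{\mathbf v}$, an integer $L\ge1$ and the grid $D=\{0,1/L,\dots,1\}$. Let $\alpha(\hat{\mathbf v},L)$ be the largest $\alpha$ for which there are numbers $X_j(\mathbf d)\in[0,1]$, for $j\in[m]$ and $\mathbf d\in D^m$, such that $X_j$ is non-increasing in $d_j$ and, for all $\mathbf d\in D^m$,
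\begin{align}
\sum_j\Big(d_jX_j(\mathbf d)+\frac1L\sum_{u\in D,\,u>d_j}X_j(u,\mathbf d_{-j})\Big)&\le1,\label{eq:lp1}\\
\sum_j\hat v_jX_j(\mathbf d)&\ge\alpha\,\opt(\hat{\mathbf v},\mathbf d).\label{eq:lp2}
\end{align}
This is a linear program, and $\mathbf d=\mathbf 0$ shows that $\alpha(\hat{\mathbf v},L)\le1$. Fix an optimal solution and extend it to $[0,1]^m$ by rounding each bid up to $D$. We call the result the \emph{grid mechanism} for $(\hat{\mathbf v},L)$.

\begin{lemma}\label{lem:grid}
The grid mechanism is admissible, and on bids $\mathbf c$ its value is at least $\alpha(\hat{\mathbf v},L)\,\opt(\hat{\mathbf v},\mathbf c)/(1+m/L)$. If some admissible mechanism has guarantee $\gamma$ for the values $\hat{\mathbf v}$, then $\alpha(\hat{\mathbf v},L)\ge1/\gamma$.
\end{lemma}

\begin{proof}
The extended rule is monotone. If $\mathbf c$ is rounded to $\mathbf d$, the payment~\eqref{eq:pay} of agent $j$ equals the $j$th summand of~\eqref{eq:lp1}, so the mechanism is budget feasible. An allocation that is feasible for $\mathbf c$ costs at most $1+m/L$ under $\mathbf d$. Scaling it down gives $\opt(\hat{\mathbf v},\mathbf d)\ge\opt(\hat{\mathbf v},\mathbf c)/(1+m/L)$, and the value bound follows from~\eqref{eq:lp2}.

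For the last claim, restrict the given mechanism to $D^m$. By monotonicity, the $j$th summand of~\eqref{eq:lp1} is at most the payment of $j$. So the restriction is feasible with $\alpha=1/\gamma$. \qed
\end{proof}

\paragraph{The Mechanism.}
Fix an integer $\kappa\ge20$ and let $\varepsilon=1/\kappa$, $N=\kappa^3+1$ and $L=\kappa N$. We prune with this large $\kappa$, which loses little value, and divide the survivors into at most $N$ groups. Each group is represented by a random member, who is scaled up to the size of the group. The grid mechanism is applied to the representatives. Since agents are divisible, we can output the exact average over all choices, so no randomness is used.

\begin{center}
\begin{boxedminipage}{11.5cm}
\textsc{Representatives}$(\kappa)$
\begin{algorithmic}[1]
\small
\State Run \textsc{Prune}$(\kappa)$
\State Make each $i\in S$ with $a_i\ge\varepsilon^2$ a group. Pack the rest of $S$ into groups in order of index, closing a group as soon as its total size reaches $\varepsilon^2$
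\State For each group $G$ let $a_G=\sum_{i\in G}a_i$ and $\hat v_G=\lceil La_G\rceil/L$
\State Let $X$ be the grid mechanism for $(\hat{\mathbf v},L)$, with one agent per group
\State Let $I_G\in G$ be independent with $\Pr[I_G=i]=a_i/a_G$, and let $C_G=a_Gt_{I_G}$
\State For each $G$ and $i\in G$ set $x_i=\E[X_G(\mathbf C)\mid I_G=i]$
\State Set $x_i=0$ for $i\notin S$ and \textbf{return} $\mathbf x$ with the payments~\eqref{eq:pay}
\end{algorithmic}
\end{boxedminipage}
\end{center}

At most one group has size below $\varepsilon^2$, so the number of groups is $m\le N$. A group with more than one member has size below $2\varepsilon^2<1$. Hence
\begin{equation}\label{eq:cap}
a_GT_i\le1\qquad\text{for every group $G$ and every }i\in G .
\end{equation}
In particular, $\mathbf C\in[0,1]^m$ is a valid vector of bids.

\begin{lemma}\label{lem:tr2}
Mechanism \textsc{Representatives}$(\kappa)$ is truthful and individually rational.
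\end{lemma}

\begin{proof}
The groups, the distributions of the $I_G$ and the rule $X$ depend on the bids only through $(S,\lambda)$. For $i\in G$ we have $x_i=\E[X_G(a_Gt_i,\mathbf C_{-G})]$, and the distribution of $\mathbf C_{-G}$ does not depend on $t_i$. As $X$ is monotone, the $x_i$ form a second stage. \qed
\end{proof}

\begin{lemma}\label{lem:bf2}
Mechanism \textsc{Representatives}$(\kappa)$ is budget feasible.
\end{lemma}

\begin{proof}
Let $P_G$ be the payments of the grid mechanism. For $i\in G$, a change of variable in~\eqref{eq:pay2} and then~\eqref{eq:cap} give
\begin{align*}
p_i&=\frac{a_i}{a_G}\,\E\Big[C_GX_G(\mathbf C)+\int_{C_G}^{a_GT_i}X_G(u,\mathbf C_{-G})\,du\ \Big|\ I_G=i\Big]\\
&\le\Pr[I_G=i]\;\E[P_G(\mathbf C)\mid I_G=i].
\end{align*}
Therefore $\sum_ip_i\le\E[\sum_GP_G(\mathbf C)]\le1$. \qed
\end{proof}

For the approximation guarantee, we show that passing to representatives nearly preserves the optimum.

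\begin{lemma}\label{lem:sample}
Let $O$ be the fractional optimum for the agents in $S$ with values $a_i$ and costs $c_i$. Then
\[
O\ge1,\qquad O\ge(1-\varepsilon)\lambda\,\opt,\qquad \E[\opt(\hat{\mathbf v},\mathbf C)]\ge(1-2\varepsilon)O .
\]
\end{lemma}

\begin{proof}
Since $K>1$ and $c_i\le a_i$, buying a fraction $1/K$ of each agent in $S$ is feasible. Its value is $1$, so $O\ge1$.

The set $S$ is a prefix of the greedy order. So if $\sum_{i\in S}c_i\ge1$, then $O=\lambda\,\opt$. Otherwise $O=K$, and $\lambda\,\opt\le K+1$ by Lemma~\ref{lem:prune}(b). The second claim follows because $K>\kappa-1$.

Let $\mathbf z$ attain $O$, and put $Y=\sum_Ga_Gz_{I_G}$ and $Z=\sum_GC_Gz_{I_G}$. Then $\E Y=O$ and $\E Z=\sum_{i\in S}c_iz_i\le1$. In each sum the terms are independent, and every term is constant or lies in $[0,2\varepsilon^2]$. Hence $\operatorname{Var}Z\le2\varepsilon^2$ and $\E Y^2\le O^2+2\varepsilon^2O\le2O^2$. The allocation $z_{I_G}/\max\{1,Z\}$ is feasible for the costs $\mathbf C$, and $\hat v_G\ge a_G$. Thus
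\[
\opt(\hat{\mathbf v},\mathbf C)\ge Y\big(1-(Z-1)_+\big)\ge Y-Y\,|Z-\E Z| .
\]
By the Cauchy--Schwarz inequality, $\E[Y|Z-\E Z|]\le\sqrt{2O^2\cdot2\varepsilon^2}=2\varepsilon O$. \qed
\end{proof}

Let $\alpha_\kappa$ be the minimum of $\alpha(\hat{\mathbf v},L)$ over all $m\le N$ and $\hat{\mathbf v}\in\{1/L,2/L,\dots,\kappa\}^m$. It is obtained by solving finitely many rational linear programs. Lemma~\ref{lem:grid} and Theorem~\ref{thm:pair} give $1\ge\alpha_\kappa\ge1/\gamma^*>1/2$.

\begin{lemma}\label{lem:ap2}
Mechanism \textsc{Representatives}$(\kappa)$ satisfies $v(\mathbf x)\ge(\alpha_\kappa-5\varepsilon)\,\opt$.
\end{lemma}

\begin{proof}
We have $\lambda v(\mathbf x)=\sum_{i\in S}a_ix_i=\E[\sum_Ga_GX_G(\mathbf C)]$. Replacing each $a_G$ by $\hat v_G$ raises this sum by at most $m/L\le\varepsilon$. Since $a_G\le K\le\kappa$, the vector $\hat{\mathbf v}$ occurs in the definition of $\alpha_\kappa$. Lemmas~\ref{lem:grid} and~\ref{lem:sample} now give
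\[
\lambda v(\mathbf x)\ge\alpha_\kappa(1-\varepsilon)(1-2\varepsilon)O-\varepsilon\ge(\alpha_\kappa-4\varepsilon)O\ge(\alpha_\kappa-5\varepsilon)\lambda\,\opt ,
\]
where we used $O\ge1$ and $4\varepsilon<\alpha_\kappa\le1$. \qed
\end{proof}

\begin{theorem}\label{thm:scheme}
For divisible agents with linear valuations and costs at most the budget, and every integer $\kappa\ge20$, \textsc{Representatives}$(\kappa)$ is a deterministic, truthful, individually rational and budget feasible mechanism with approximation guarantee $\gamma^*+40/\kappa$. It runs in polynomial time for fixed $\kappa$. Moreover,
\[
\alpha_\kappa-5/\kappa\le1/\gamma^*\le\alpha_\kappa,
\]
so $\gamma^*$ can be computed to any precision.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:tr2}, \ref{lem:bf2} and~\ref{lem:ap2}, the mechanism is admissible with guarantee $1/(\alpha_\kappa-5\varepsilon)$. This number is therefore at least $\gamma^*$. Since $\alpha_\kappa\ge1/\gamma^*$, $\gamma^*\le2$ and $\varepsilon\le1/20$, it is at most
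\[
\frac{\gamma^*}{1-5\varepsilon\gamma^*}\le\gamma^*+\frac{20\varepsilon}{1-10\varepsilon}\le\gamma^*+40\varepsilon .
\]
The running time is treated in Appendix~\ref{app:time}. \qed
\end{proof}

\paragraph{Lower Bound.}
We now show that $\gamma^*$ is strictly larger than $e/(e-1)$.

\begin{theorem}\label{thm:lb}
No truthful, individually rational and budget feasible mechanism has an approximation guarantee below $43.21/27$, even for three agents of equal value with costs at most the budget. In particular, $\gamma^*>1.6$.
\end{theorem}

\begin{proof}
Let $\mathbf v=(1,1,1)$ and consider an admissible mechanism with guarantee $\gamma$. By Lemma~\ref{lem:grid}, there are grid mechanisms for $\mathbf v$ with guarantee $\gamma(1+3/L)$ for every $L$. It therefore suffices to treat measurable allocation rules.

For a vector $\mathbf k$ of three non-negative integers, let $|\mathbf k|$ be its sum. Let $\E_{\mathbf k}$ denote expectation over independent costs, where $c_i$ has density $k_iu^{k_i-1}$ on $[0,1]$ if $k_i\ge1$, and $c_i=0$ if $k_i=0$. With $\mathbf e_i$ the $i$th unit vector, we claim that
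\begin{equation}\label{eq:shift}
\E_{\mathbf k}[p_i]=\E_{\mathbf k+\mathbf e_i}[x_i].
\end{equation}
Fix $\mathbf c_{-i}$. For $k_i=0$ the claim is~\eqref{eq:pay} at $c_i=0$. For $k_i=k\ge1$, exchanging the order of integration gives
\[
\int_0^1ku^{k-1}\Big(ux_i(u)+\int_u^1x_i(z)\,dz\Big)du=\int_0^1(k+1)u^kx_i(u)\,du ,
\]
which proves~\eqref{eq:shift}.

There are $15$ vectors with $|\mathbf k|=4$. Summing the expected budget constraint over them and applying~\eqref{eq:shift} yields
\[
\sum_{|\mathbf k|=5}\ \sum_{i:\,k_i\ge1}\E_{\mathbf k}[x_i]\le15 .
\]
Let $\mathcal K$ consist of the $18$ vectors with $|\mathbf k|=5$ and at most one zero entry. Exactly $12$ of them have a zero entry, and the corresponding agent contributes value at most $1$. Hence
\[
\sum_{\mathbf k\in\mathcal K}\E_{\mathbf k}[v(\mathbf x)]\le15+12=27 .
\]
In Appendix~\ref{app:int} we compute that $\sum_{\mathbf k\in\mathcal K}\E_{\mathbf k}[3-\opt]<10.79$. So $27\gamma\ge\sum_{\mathbf k\in\mathcal K}\E_{\mathbf k}[\opt]>54-10.79=43.21$. \qed
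\end{proof}

\section{Conclusion and Future Work}

For divisible agents with linear valuations and costs at most the budget, we showed that
\[
1.6<\gamma^*\le1+1/\sqrt2<1.708,
\]
and that polynomial time mechanisms come arbitrarily close to $\gamma^*$. Large bidders thus cause a real loss, but it is less than $8\%$ of the optimal small bidder guarantee.

The exact value of $\gamma^*$ remains open, as the linear programs of Theorem~\ref{thm:scheme} are far too large to solve. It would be interesting to know whether a bounded number of agents already attains the worst case. Another direction is to extend the reduction to representatives to concave valuations.

\appendix

\section{Computational Efficiency}\label{app:time}

Pruning needs one sort and one pass over the agents. In \textsc{Pairs}, only $O(n)$ weights $\bar w_{ij}$ are non-zero, because the pair of intervals containing $z$ and $z+K/2$ changes only when one of these points crosses an endpoint. Each payment~\eqref{eq:pay2} is a weighted sum of integrals of functions with at most two linear pieces. For rational input, all numbers lie in $\mathbb Q(\sqrt2)$ and have polynomial length, so the computation is exact.

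In \textsc{Representatives}$(\kappa)$, the linear program comes from a finite list that depends only on $\kappa$. The distribution of each $C_G$, rounded up to $D$, is found in one pass over $G$. As a function of $t_i$, the allocation $x_i$ is a step function with at most $L+1$ steps. Each height is a sum of at most $(L+1)^N$ products of at most $N$ known factors. Allocations and payments are therefore computed exactly in time $f(\kappa)$ times a polynomial in the input length, for some function $f$.

\section{The Integrals in the Lower Bound}\label{app:int}

We show that $W=\sum_{\mathbf k\in\mathcal K}\E_{\mathbf k}[3-\opt]<10.79$. Write the costs in increasing order as $\rho u\le\rho s\le\rho$. For $\mathbf k\in\mathcal K$ we have $\rho s>0$ almost surely, and the greedy solution gives
\begin{equation}\label{eq:loss}
3-\opt=\Big(1+u+s-\frac1\rho\Big)_++\Big(\frac1s-1\Big)\Big(u+s-\frac1\rho\Big)_+ .
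\end{equation}
Indeed, if the two cheapest agents fit in the budget, the first term is the unbought fraction of the third and the second term vanishes. Otherwise both sides equal $2-(1-\rho u)/(\rho s)$. We integrate over $\rho$ using
\[
\int_0^1\rho^4\Big(y-\frac1\rho\Big)_+d\rho=\frac{\psi(y)}{20},\qquad\psi(y)=4y-5+y^{-4}\qquad(y\ge1).
\]

\paragraph{Vectors with one zero entry.}
Here $u=0$, so only the first term of~\eqref{eq:loss} is present. For a fixed position of the zero, the densities of $(1,4)$, $(2,3)$, $(3,2)$ and $(4,1)$ sum to
\[
\rho^3(4+6s+6s^2+4s^3)=\rho^3(4y^3-6y^2+6y),\qquad y=1+s .
\]
The Jacobian is $\rho$. There are three positions for the zero and two orders of the other costs, so these vectors contribute
\[
W_1=\frac6{20}\int_1^2(4y^3-6y^2+6y)\psi(y)\,dy=\frac3{10}\Big(\frac{289}{20}+4\ln2\Big)<5.167 .
\]

\paragraph{Vectors with no zero entry.}
These are the permutations of $(3,1,1)$ and $(2,2,1)$. Their densities sum to $\rho^2Q$, where
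\[
Q=3(1+u^2+s^2)+4(u+s+us).
\]
The Jacobian is $\rho^2$, and there are six orders of the costs. By symmetry in $u$ and $s$, the first term of~\eqref{eq:loss} contributes
\[
W_2=\frac3{20}\iint_{[0,1]^2}Q\,\psi(1+u+s)\,du\,ds .
\]
Put $y=1+u+s$. Then $\psi(y)=4(u+s)-1+y^{-4}$ and $Q=3y^2-2(u+s+us)$. Over the unit square,
\begin{gather*}
\iint Q=10,\qquad\iint Qu=\iint Qs=\frac{23}4,\qquad\iint y^{-2}=\ln\frac43,\\
\iint(u+s)y^{-4}=\frac7{108},\qquad\iint us\,y^{-4}=\frac16\ln\frac43-\frac1{27}.
\end{gather*}
Hence
\[
W_2=\frac3{20}\Big(36+\frac83\ln\frac43-\frac1{18}\Big)<5.507 .
\]

For the second term of~\eqref{eq:loss}, put $y=u+s$ instead. The term vanishes unless $y\in[1,2]$, and then $s$ ranges over $[y/2,1]$. From $(1-u)(1-s)\ge0$ we get $us\ge y-1$, so $Q=3+4y+3y^2-2us\le3y^2+2y+5$. Integrating $1/s-1$ over $s$, the contribution is
\[
W_3\le\frac6{20}\int_1^2(3y^2+2y+5)\,\psi(y)\Big(\ln\frac2y-1+\frac y2\Big)dy .
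\]
The antiderivative of $(3y^2+2y+5)\psi(y)$ that vanishes at $1$ is
\[
F(y)=3y^4-\tfrac73y^3+5y^2-25y+25-3y^{-1}-y^{-2}-\tfrac53y^{-3}.
\]
We have $\int_1^2F(y)/y\,dy=25\ln2-\frac{253}{18}$ and $\int_1^2F(y)\,dy=\frac{947}{120}-3\ln2$. Integration by parts gives
\[
W_3\le\frac3{10}\int_1^2F(y)\Big(\frac1y-\frac12\Big)dy=\frac3{10}\Big(\frac{53}2\ln2-\frac{12961}{720}\Big)<0.111 .
\]
Altogether, $W=W_1+W_2+W_3<10.785<10.79$.

\end{document}
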